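# The Distribution of Discretely Observed Functional Data: Limits of Identification with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Real continuous random curves are observed without noise, at $m$ points each, chosen independently of the curves. We ask how precisely such data determine the distribution of the curves, in the Wasserstein distance of the uniform norm. For curves that start at zero and have total variation at most one, the worst-case precision is of exact order $1/m$. If total variation is replaced by $p$-variation with $p>1$, it does not tend to zero as $m$ grows. For Sobolev balls with smoothness $s>1/p$, and $n$ curves observed at independent times with a density bounded away from zero, the minimax rate is $\min(m,\log n)^{-s}$. Estimators that reconstruct each curve separately have worst-case error at least of order $m^{-(s-1/p)}$. Finally, for $m\ge2$, the largest distance between Wiener measure and a law on continuous paths with the same $m$-dimensional marginals is of exact order $m^{-1/2}$.

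**Keywords:** bounded variation, functional data, identifiability, minimax rate, weak convergence

**2000 MSC:** 62G05, 62G20, 60B10

## 1. Introduction: Recovering Curves and Recovering Their Distribution

A functional data set is modelled as a sample of continuous curves, but only finitely many values of each curve are recorded. Two different objects may then be sought: the individual curves, and the distribution from which they were drawn.

The usual route to the second object leads through the first. Nagy, Gijbels and Hlubinka (2016) interpolate every curve linearly and show that the empirical measure of the interpolants approaches the true distribution weakly as the observation grids become dense. Their theorem concerns a fixed distribution and gives no rate. Related consistency results for means and for noisy curves are due to Nagy and Gijbels (2017) and Nagy and Ferraty (2019).

Sharp rates are known for neighbouring problems. For completely observed curves, logarithmic Wasserstein rates were obtained by Lei (2020) in Hilbert spaces and by He and Yuan (2026) for Itô processes. The best uniform accuracy with which one function can be rebuilt from $m$ values is of order $m^{-(s-1/p)}$ on Sobolev balls (Novak and Triebel, 2006), and $(\log m/m)^{1/2}$ for Brownian paths (Ritter, 1990). For the mean function, pooling curves observed at different times is known to beat separate reconstruction (Cai and Yuan, 2011). We are not aware of sharp bounds of the following kind for the whole distribution.

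We determine how far the convergence theorem of Nagy, Gijbels and Hlubinka can be improved when arbitrary estimators are allowed. Throughout, curves are real-valued, observations are noiseless, and the design is independent of the curves.

The main result, in Section 2, is a dichotomy for balls defined by a convex variation gauge. On the total variation ball, $m$ points per curve determine the distribution to within order $1/m$, even though separate reconstruction has an error bounded away from zero. For every gauge that is $o(u)$ at zero, two distributions a fixed distance apart can generate identically distributed data, however large $m$ is.

The positive half rests on expressing an approximation adapted to each curve through functions of few values. We then apply this approach to two further problems. Section 3 gives the minimax rate on Sobolev balls, allowing a different number of points on each curve. Section 4 treats processes that share their $m$-dimensional marginals with Brownian motion. The longer proofs are in the Supplementary Material, which follows the references.

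## 2. Identification of Discretely Observed Functions

Let $C$ be the space of continuous real functions on $[0,1]$ with the uniform norm $\|\cdot\|$. For a Borel set $\mathcal X\subset C$, let $\mathcal P(\mathcal X)$ be the probability measures concentrated on $\mathcal X$. Put
$$W(P,Q)=\inf\{E\|X-Y\|:X\sim P,\ Y\sim Q\}.$$
For bounded $\mathcal X$, this distance metrizes weak convergence in $\mathcal P(\mathcal X)$. In inequalities, $c$ and $C$ denote positive constants that may change from line to line.

The curves $X_1,X_2,\dots$ are independent with law $P$, and $X_i$ is observed at $m_i\ge1$ points, where $m_i$ is non-random. The points may be random, but they are independent of the curves and their law does not depend on $P$. Some such restriction is needed for lower bounds, since a single real number could otherwise encode a whole curve. An estimator $\hat P_n$ is a measurable, possibly randomized, function of the points and values recorded for the first $n$ curves.

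Our estimators use the random design from Lemma 1 of Nagy, Gijbels and Hlubinka (2016), without requiring $m_i\to\infty$:

**(R)** All observation points are independent, with a common density $f\ge A>0$ on $[0,1]$.

The estimators may depend on $A$, but not on $f$.

Write $P\equiv_mQ$ if $(x(t_1),\dots,x(t_m))$ has the same distribution under $P$ and $Q$ for all $t_1,\dots,t_m$. We use this notation for signed measures too. The *identification radius* of $\mathcal X$ is
$$\rho_m(\mathcal X)=\sup\{W(P,Q):P,Q\in\mathcal P(\mathcal X),\ P\equiv_mQ\}.$$
It measures the uncertainty that no number of curves can remove.

**Lemma 1.** *If $m_i\le m$ for all $i$ and $P\equiv_mQ$, then for every $n$ and every estimator,*
$$\max\{E_PW(\hat P_n,P),\ E_QW(\hat P_n,Q)\}\ge W(P,Q)/2.$$

*Proof.* Conditionally on the design, the data have the same law under $P$ and $Q$. Take expectations in $W(P,Q)\le W(\hat P_n,P)+W(\hat P_n,Q)$. □

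A *gauge* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. Define
$$V_\Phi(x)=\sup_{0\le t_0<\dots<t_k\le1}\sum_{j=1}^k\Phi(|x(t_j)-x(t_{j-1})|),\qquad \mathcal V_\Phi=\{x\in C:x(0)=0,\ V_\Phi(x)\le1\}.$$
The gauge $u^p$ gives $p$-variation. For $\Phi(u)=u$ we obtain total variation and write simply $V$ and $\mathcal V$. By convexity $\Phi(u)/u$ is non-decreasing, so it has a limit $\Phi'(0)$ at zero.

**Theorem 1.** *Let $\Phi$ be a gauge.*

*(i) If $\Phi'(0)>0$, there are constants depending only on $\Phi$ such that*
$$c/m\le\rho_m(\mathcal V_\Phi)\le C/m\qquad\text{for all }m\ge1.$$
*Moreover, under (R) with all $m_i=m$, there are estimators satisfying*
$$\limsup_{n\to\infty}E\,W(\hat P_n,P)\le C/m\qquad\text{for every }P\in\mathcal P(\mathcal V_\Phi).$$

*(ii) If $\Phi'(0)=0$, define $H>0$ by $\Phi(2H)=1/2$. For every $m\ge1$ and $\eta\in(0,1)$ there are $P,Q\in\mathcal P(\mathcal V_\Phi)$, supported on finitely many smooth curves, with*
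$$P\equiv_mQ,\qquad P(x\equiv0)\ge1-\eta/2,\qquad Q(\|x\|=H)\ge1-\eta/2 .$$
*Consequently $\rho_m(\mathcal V_\Phi)\ge H$ for all $m$.*

Thus the radius of the $p$-variation ball is of order $1/m$ for $p=1$, and exceeds $1/4$ for every $p>1$. The convergence in $n$ in part (i) is not claimed to be uniform in $P$. The pair in part (ii) depends on $m$, so it does not contradict consistency at a fixed distribution.

Part (i) is proved in Section S.1. The next two examples show that

- the condition $\Phi'(0)>0$ is necessary, which proves part (ii) (Example 1);
- the bound in part (i) cannot be reached by reconstructing the curves separately (Example 2).

**Example 1.** We build a peak from many thin layers and conceal each layer by a rare burst of small oscillations. The step for one layer is the symmetrization argument of Minsky and Papert (1969); see Bogdanov et al. (2016) for the general link between polynomials and distributions with equal marginals.

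Let $\Phi'(0)=0$, and fix $m$ and $\eta$. Let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the nodes $0,\dots,m$. Choose a positive integer $K$ such that
$$\sum_{i=0}^m|\ell_i(u)-\ell_i(0)|\le\eta Ku\qquad\text{for }u\in[0,1].\tag{1}$$
For a positive integer $L$ put $R=KL$, $J=mR$ and $\delta=H/L$. Since $\Phi'(0)=0$, we can fix $L$ so large that
$$J\Phi(2\delta)=mKL\,\Phi(2H/L)\le1/2.\tag{2}$$

Consider words $v$ of length $|v|\le L$ over $\{1,\dots,J\}$, and start with $I_\emptyset=[0,1]$. Given $I_v$ with $|v|<L$, choose smooth functions $\varphi_{v1},\dots,\varphi_{vJ}$ with disjoint supports in the interior of $I_v$. Each $\varphi_{vj}$ rises monotonically from $0$ to $1$, equals $1$ on a non-degenerate interval $I_{vj}$, and falls monotonically to $0$. Set
$$x_\emptyset=0,\qquad x_{vj}=x_v+\delta\varphi_{vj},\qquad x_{v,S}=x_v+\delta\sum_{j\in S}\varphi_{vj}\quad\text{for }S\subset\{1,\dots,J\}.$$
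Then $\|x_v\|=\delta|v|$ and $V(x_v)\le2H$.

These curves belong to $\mathcal V_\Phi$. Indeed, $0\le y\le a$ implies $V_\Phi(y)\le V(y)\Phi(a)/a$. Convexity and (2) therefore give
$$V_\Phi(x_{v,S})\le\tfrac12V_\Phi(2x_v)+\tfrac12V_\Phi\Big(2\delta\sum_{j\in S}\varphi_{vj}\Big)\le\Phi(2H)+J\Phi(2\delta)\le1 .$$

Let $\nu_{v,q}$ be the law of $x_{v,S}$ when $S$ is uniform among the sets of size $q$. The values of $x_{v,S}$ at $m$ given times depend only on $S\cap D$, for a fixed set $D$ of size $d\le m$. For $D'\subset D$ of size $d'$, in falling factorial notation,
$$\Pr(S\cap D=D')=\frac{(q)_{d'}\,(J-q)_{d-d'}}{(J)_d}.$$
This is a polynomial in $q$ of degree at most $m$. Interpolating it at $q=0,R,\dots,mR$ yields
$$\nu_{v,1}-\nu_{v,0}\ \equiv_m\ \sum_{i=0}^m\big(\ell_i(1/R)-\ell_i(0)\big)\nu_{v,iR}.\tag{3}$$
By (1), the signed measure on the right has total variation norm at most $\eta/L$.

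Let $\mu_l$ be the uniform law on $\{x_v:|v|=l\}$. The average of the left side of (3) over $|v|=l$ is $\mu_{l+1}-\mu_l$. Summing over $l<L$, we obtain $\mu_L-\mu_0\equiv_m\sigma$, where $\sigma$ is carried by the curves $x_{v,S}$, has total mass zero, and has norm at most $\eta$. Its positive and negative parts thus have a common mass $z\le\eta/2$. The probability measures
$$P=\frac{\mu_0+\sigma^+}{1+z},\qquad Q=\frac{\mu_L+\sigma^-}{1+z}$$
have the properties stated in part (ii). In any coupling, $X\equiv0$ and $\|Y\|=H$ occur together with probability at least $1-\eta$. Hence $W(P,Q)\ge(1-\eta)H$, and letting $\eta\to0$ gives $\rho_m(\mathcal V_\Phi)\ge H$.

**Example 2.** Call an estimator *curvewise* if it has the form $n^{-1}\sum_{i\le n}\delta_{\hat X_i}$, where $\hat X_i$ depends only on the design and on the observed values of $X_i$. The empirical measure of linear or spline interpolants is of this kind.

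Suppose that $m_i\le m$, and that $\mathcal X$ contains the zero function and $2m$ functions $x_j$ of norm $h$ with disjoint supports. Under $P=\delta_x$, the loss of a curvewise estimator is $n^{-1}\sum_i\|\hat X_i-x\|$. Let $\hat X_i^0$ be the reconstruction obtained when $x=0$.

Choose $j$ uniformly. With probability at least $1/2$, the $i$th grid misses the support of $x_j$. In that case $\hat X_i=\hat X_i^0$, so $\|\hat X_i-x_j\|\ge h-\|\hat X_i^0\|$. The risk at $\delta_0$ and the average risk at the $\delta_{x_j}$ therefore add up to at least $h/2$. One of these finitely many laws has risk at least $h/4$.

For $\mathcal X=\mathcal V$ we can take tents of height $h=1/2$. Every sequence of curvewise estimators then has $\limsup_nE\,W(\hat P_n,P)\ge1/8$ for some $P\in\mathcal P(\mathcal V)$, whatever the value of $m$.

## 3. Application to Minimax Estimation

Let $1\le p<\infty$, $s>1/p$ and $r=\lceil s\rceil$. For an interval $I$, the Sobolev seminorm is given by $|x|_I^p=\int_I|x^{(s)}|^p$ if $s$ is an integer, and otherwise by
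$$|x|_I^p=\int_I\int_I\frac{|x^{(r-1)}(t)-x^{(r-1)}(u)|^p}{|t-u|^{1+(s-r+1)p}}\,dt\,du .$$
Let $\mathcal S$ consist of the continuous functions in the Sobolev space $W_p^s(0,1)$ with $\|x\|\le1$ and $|x|_{[0,1]}\le1$. For $n\ge2$, summarize the grid sizes by
$$k_n=\max\big\{k\ge1:\ \#\{i\le n:m_i\ge k\}\ge2^k\big\}.$$
If all $m_i=m$, then $k_n=\min(m,\lfloor\log_2n\rfloor)$.

**Theorem 2.** *Let $1\le p<\infty$, $s>1/p$ and $n\ge2$. The following bounds hold with $c$ depending only on $s,p$, and $C$ only on $s,p,A$.*

*(i) Under (R), there is an estimator with $\sup_{P\in\mathcal P(\mathcal S)}E\,W(\hat P_n,P)\le Ck_n^{-s}$.*

*(ii) For every design independent of the curves, every estimator satisfies $\sup_{P\in\mathcal P(\mathcal S)}E\,W(\hat P_n,P)\ge ck_n^{-s}$. Here $m_i=\infty$, meaning complete observation, is allowed.*

*(iii) For every such design with all $m_i\le m$, every curvewise estimator satisfies $\sup_{P\in\mathcal P(\mathcal S)}E\,W(\hat P_n,P)\ge cm^{-(s-1/p)}$.*

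Order $\log n$ random points per curve therefore give the same minimax rate as complete observation. A curvewise estimator needs at least order $(\log n)^{s/(s-1/p)}$ points, which is $(\log n)^2$ for $s=1$ and $p=2$. The estimator in (i) uses knowledge of $s$ and $p$, and is meant to establish the rate rather than for practical use.

The proof is in Section S.2. Each curve has few large local details, at locations that vary from curve to curve. The distribution of these details can be recovered by inclusion–exclusion, in the following classical form (compare Linial and Nisan, 1990).

**Lemma 2.** *Let $S$ be a finite subset of a countable set. Let $\Psi$ assign to each finite subset $B$ of that set a Euclidean vector of length at most one, with $\Psi(B)=\Psi(B\cap S)$. Put*
$$\Delta(B)=\sum_{B'\subset B}(-1)^{|B\setminus B'|}\Psi(B').$$
*Then $|\Delta(B)|\le2^{|B|}$, and $\Delta(B)=0$ unless $B\subset S$. Moreover, for $q\ge1$,*
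$$\Psi(S)=\sum_B\Delta(B),\qquad\Big|\sum_{|B|\ge q}\Delta(B)\Big|\le2^q\binom{|S|}{q}.$$

*Proof.* The sum defining $\Delta(B)$ has $2^{|B|}$ terms, and they cancel in pairs if $B\not\subset S$. The identity is Möbius inversion. For the last bound, order $S$ and group the sets $B\subset S$ with $|B|\ge q$ by the set $B_0$ of their first $q$ elements. Let $S_0$ consist of the elements of $S$ that follow all of $B_0$. By inversion over the subsets of $S_0$, this group sums to $\sum_{B'\subset B_0}(-1)^{|B_0\setminus B'|}\Psi(B'\cup S_0)$, which has length at most $2^q$. □

## 4. Application to Weak Brownian Motions

Let $P^*$ be Wiener measure on $C$. A process whose law satisfies $Q\equiv_mP^*$ is a *weak Brownian motion of order $m$*. Föllmer, Wu and Yor (2000) showed that such laws different from $P^*$ exist for every $m$. We determine how different they can be.

**Theorem 3.** *There are absolute constants such that, for all $m\ge2$,*
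$$\frac{c}{\sqrt m}\le\sup\{W(Q,P^*):Q\in\mathcal P(C),\ Q\equiv_mP^*\}\le\frac{C}{\sqrt m}.$$

The proof is in Section S.3. The factor $\sqrt{\log m}$, which is unavoidable when a single path is rebuilt from $m$ values, does not appear. The order $m^{-1/2}$ is instead that of splines whose $m$ knots are chosen with knowledge of the entire path (Creutzig, Müller-Gronbach and Ritter, 2007).

## Supplementary Material

### S.1. Proof of Theorem 1(i)

If $\Phi(b)=1$, then $b\mathcal V\subset\mathcal V_\Phi\subset\Phi'(0)^{-1}\mathcal V$. By scaling, it suffices to treat $\mathcal V$.

**Lower bound.** Take $m+1$ disjoint tents of height $1/(2m+2)$ inside $(0,1)$, and add them with random signs. Let the signs be uniform subject to their product being $+1$ under $P$, and $-1$ under $Q$. Any $m$ signs are independent and uniform under both laws, so $P\equiv_mQ$. Both supports lie in $\mathcal V$, and they are at distance $1/(m+1)$. Hence $\rho_m(\mathcal V)\ge1/(m+1)$.

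**A randomized approximation.** For a positive integer $G$ let
$$\mathcal V^G=\Big\{x=(x_0,\dots,x_G):x_0=0,\ \sum_{e=1}^G|x_e-x_{e-1}|\le1\Big\},$$
with the maximum norm. A function on $\mathcal V^G$ has *degree at most $d$* if it is a finite sum of bounded Borel functions, each depending on at most $d$ coordinates.

**Lemma S.1.** *Let $k=16^L$ with $L\ge1$ an integer. For every $G$ there are random vectors $Z_x$, $x\in\mathcal V^G$, such that*

*(a) for each bounded Borel $F$, the function $x\mapsto EF(Z_x)$ has degree at most $1200k$;*

*(b) $\Pr(\|Z_x-x\|>9/k)\le L\exp(-2^L)$ for every $x$.*

We shall select increments with probabilities proportional to their sizes. Doing so directly loses a logarithm, as in coupon collecting. To avoid this we use the polynomials behind amplitude amplification (Brassard et al., 2002; see also Beals et al., 2001), which Arunachalam et al. (2020) used to remove the logarithm in a quantum coupon collector problem. The selection is a device within the proof and is unrelated to the observation design.

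*Proof.* Let $T_b$ be the Chebyshev polynomial of degree $b\ge1$, and put
$$a_b(w)=\frac{1-T_b(1-2w)}{2w}.$$
This is a polynomial of degree $b-1$. For $w=\sin^2\theta$ with $\theta\in[0,\pi/2]$, we have $wa_b(w)=\sin^2b\theta$. If $w\le b^{-2}$, then $\theta\le\pi/(2b)$, and so $\sin b\theta\ge(2b/\pi)\sin\theta$. Thus
$$0\le wa_b(w)\le1\ \text{ on }[0,1],\qquad a_b(w)\ge b^2/3\ \text{ on }[0,b^{-2}].\tag{4}$$

*Construction.* Regard $e\in\{1,\dots,G\}$ as an edge joining the vertices $e-1$ and $e$. A set of cut edges splits $\{0,\dots,G\}$ into blocks of consecutive vertices. Start with $y^0=x$ and no cut edges. For the stages $i=0,\dots,L-1$ put
$$b_i=4^i,\qquad h_i=k8^{-i},\qquad\varepsilon_i=2^{-i}/k.$$
The $h_i$ are integers, and $h_i\varepsilon_i=16^{-i}=b_i^{-2}$.

Given $y^i$ and the cuts made before stage $i$, set $w_e^i=|y_e^i-y_{e-1}^i|$ for uncut edges and $w_e^i=0$ for cut edges. Let $w^i=\sum_ew_e^i$. Stage $i$ has three steps.

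1. Make $200h_i$ independent draws. Each returns the edge $e$ with probability $w_e^i\,a_{b_i}(w^i)$, and nothing with the remaining probability. Then cut all edges drawn.
2. On each resulting block, let $g^i$ be constant and equal to the value of $y^i$ at the first vertex of the block.
3. Put $y^{i+1}=\operatorname{sign}(y^i-g^i)\,(|y^i-g^i|-4\varepsilon_i)_+$, coordinatewise.

The thresholding map in step 3 is 1-Lipschitz and $g^i$ is constant on blocks, so $w_e^{i+1}\le w_e^i$. Hence $w^i\le1$ at every stage, and the draws are well defined by (4). Set $Z_x=\sum_{i<L}g^i$.

*Proof of (a).* Fix a list $\tau$ of outcomes of all the draws, and let $D_\tau$ be the set of right endpoints of its edges. By induction, $g^i$ is a function of $(x_j)_{j\in D_\tau}$, and $y^i_l$ is a function of these coordinates and $x_l$. Each $w_e^i$ therefore involves at most two coordinates outside $D_\tau$.

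The probability of $\tau$ is a product with one factor per draw. A factor from stage $i$ is a polynomial of degree at most $b_i$ in the $w_e^i$. Expand this product, multiply by $F(Z_x)$, and sum over the finitely many lists $\tau$. The resulting degree is at most
$$\sum_{i<L}200h_i(1+2b_i)\le600k\sum_{i\ge0}2^{-i}=1200k.$$

*Proof of (b).* Condition on the stages before $i$, and suppose that $w^i\le16^{-i}$. Represent the edges by consecutive intervals of lengths $w_e^i$ filling $[0,w^i]$. A draw can be realized by placing a point in $[0,w^i]$ according to the constant sub-probability density $a_{b_i}(w^i)$. By (4), this density is at least $16^i/3$.

Call the intervals $[(l-1)\varepsilon_i,l\varepsilon_i)$ contained in $[0,w^i]$ *cells*. There are at most $h_i$ of them. A fixed family of at least $h_i/32$ cells is hit by a single draw with probability at least $1/96$. By a union bound over families, fewer than $h_i/32$ cells remain empty, except with probability at most
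$$2^{h_i}\exp(-200h_i/96)\le e^{-h_i}.$$

The edges inside a block formed at stage $i$ were not drawn, so they correspond to an interval that received no point. If this interval has length at most $4\varepsilon_i$, then $y^{i+1}$ vanishes on the block. Otherwise, the empty cells it contains cover at least half of its length. Outside the exceptional event,
$$w^{i+1}\le2\varepsilon_i\,h_i/32=16^{-i-1}.$$

Since $w^0\le1$ and $h_i\ge2^L$, we obtain $w^L\le1/k$ with probability at least $1-L\exp(-2^L)$. The vector $y^L$ vanishes at the first vertex of every final block, so $\|y^L\|\le w^L$. Finally,
$$\|x-Z_x\|\le\|y^L\|+\sum_{i<L}\|y^i-g^i-y^{i+1}\|\le w^L+\sum_{i<L}4\varepsilon_i\le w^L+8/k.\qquad\square$$

**Upper bound.** We may assume $m\ge19200$, because $\mathcal V$ is bounded. Take the largest $k=16^L$ with $1200k\le m$. Truncate the coordinates of $Z_x$ to $[-1,1]$ and round them to multiples of $1/m$. The resulting vector $Z'_x$ takes finitely many values, and the probability of each value has degree at most $m$ in $x$. By (b), uniformly in $G$ and $x$,
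$$E\|Z'_x-x\|\le9/k+2L\exp(-2^L)+1/m\le C/m.\tag{5}$$

Let $X\sim P$ and $Y\sim Q$, where $P\equiv_mQ$ in $\mathcal P(\mathcal V)$. Let $X^G$ and $Y^G$ be their linear interpolants at the points $j/G$. Apply the construction to $(X(j/G))_j$ and to $(Y(j/G))_j$. By the degree bound, the two outputs have the same law. Interpolating the outputs linearly and using (5), we get
$$W(P,Q)\le2C/m+E\|X-X^G\|+E\|Y-Y^G\|.$$
The last two terms tend to zero as $G\to\infty$, by dominated convergence.

**The estimator.** Let $U_0=0$. Let $U_1,\dots,U_G$ be independent of each other and of $X$, where $U_j$ has density proportional to $f$ on $[(j-1)/G,j/G)$. Apply the construction to $(X(U_j))_j\in\mathcal V^G$.

The probability of each output value is a finite sum of terms $E\,F((X(U_j))_{j\in D})$, with $F$ known and bounded, $D\subset\{1,\dots,G\}$ and $|D|\le m$. Under (R), a curve has an observation point in each interval indexed by $D$ with probability at least $(A/G)^m$. Picking one such point at random in each interval then gives a copy of $(X(U_j))_{j\in D}$. Average $F$ over these curves, add the terms, and project onto the probability simplex. For fixed $G$, this estimates the law of the output with expected total variation error tending to zero, uniformly in $P$.

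Let $G=G_n\to\infty$ slowly enough that this error still tends to zero. Define $\hat P_n$ as the image of the estimated law under linear interpolation at the points $j/G_n$. The polygon with vertices $(j/G,X(U_j))$ differs from $X$ by at most the modulus of continuity of $X$ at $2/G$. Dominated convergence and (5) complete the proof. □

### S.2. Proof of Theorem 2

We use two results of Birman and Solomjak (1967), valid for $s>1/p$ with constants depending on $s,p$.

- For every interval $I\subset[0,1]$, the error $e_I(x)$ of best uniform approximation on $I$ by polynomials of degree less than $r$ satisfies $e_I(x)\le C|I|^{s-1/p}|x|_I$.
- For every integer $N\ge1$, the set $\mathcal S$ has a $CN^{-s}$-net $x_1,\dots,x_M\in\mathcal S$ in the uniform norm, with $M\le2^N$.

The level-dependent selection of details below follows ideas from nonlinear approximation; see also Birgé and Massart (2000).

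**Part (i).** *Sparse approximation.* Fix $N\ge1$. For $l\ge0$, let $\mathcal D_l$ be the partition of $[0,1]$ into $N2^l$ equal intervals. Write $l(I)$ for the level of $I$, and $I'$ for its parent when $l(I)\ge1$.

Split each $I$ into $2r$ equal parts, and denote the odd-numbered parts by $I_1,\dots,I_r$. Let the nodes $U_{I,a}$, $1\le a\le r$, be independent of each other and of $X\sim P$, with densities proportional to $f$ on $I_a$. Let $\pi_I$ be the polynomial of degree less than $r$ that interpolates $X$ at $U_{I,1},\dots,U_{I,r}$. These nodes are $|I|/(2r)$-separated, so Lagrange's formula gives $\sup_I|X-\pi_I|\le Ce_I(X)$.

Put $Y=\sum_{I\in\mathcal D_0}\pi_I\mathbf 1_I$ and $d_I=(\pi_I-\pi_{I'})\mathbf 1_I$. Then $X=Y+\sum_{l\ge1}\sum_{I\in\mathcal D_l}d_I$ uniformly, and $\|d_I\|\le Ce_{I'}(X)$. Since the quantities $|X|_I^p$ sum to at most one over a partition,
$$\sum_{I\in\mathcal D_l}\|d_I\|^p\le C(N2^l)^{1-sp}.\tag{6}$$
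Let $\gamma=(s-1/p)/2$ and
$$S=\{I:l(I)\ge1,\ \|d_I\|>N^{-s}2^{-\gamma l(I)}\}.$$
By (6), $|S\cap\mathcal D_l|\le CN2^{-\gamma pl}$. Hence, for a constant $C_0$, the set $S$ always belongs to the family
$$\mathcal B=\Big\{B\subset\bigcup_{l\ge1}\mathcal D_l:\ \sum_{I\in B}l(I)\le C_0N\Big\}.$$
This family is closed under taking subsets, and
$$|\mathcal B|\le4^{C_0N}\prod_{l\ge1}(1+4^{-l})^{N2^l}\le4^{C_0N}e^N.\tag{7}$$

For finite $B$ put $X_B=Y+\sum_{I\in B\cap S}d_I$. Summing the thresholds over the levels gives $\|X-X_S\|\le CN^{-s}$. Let $\Psi(B)\in\mathbb R^M$ be the unit vector indicating the first net point nearest to $X_B$, and let $\theta=E\Psi(S)$. Using the net property and Lemma 2, we get
$$W\Big(P,\sum_j\theta_j\delta_{x_j}\Big)\le CN^{-s},\qquad\theta=\sum_{B\in\mathcal B}E\Delta(B).\tag{8}$$

*Estimating one term.* Fix $B\in\mathcal B$. Let $B^*$ consist of $\mathcal D_0$, the intervals in $B$, and their parents. Then $|\Delta(B)|\le2^{C_0N}$, and $\Delta(B)$ is a known function of the pairs $(U_{I,a},X(U_{I,a}))$ with $I\in B^*$. There are $q=r|B^*|\le C_1N$ such pairs, and $\sum_{I\in B^*}l(I)\le2C_0N$.

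Give every observation point an independent label, equal to $l\ge0$ with probability $2^{-l-1}$. The sets $I_a\times\{l(I)\}$ are pairwise disjoint. A labelled point falls in such a set with probability at least $A4^{-l(I)}/(4rN)$.

Call a curve *usable* if its labelled points meet all $q$ sets associated with $B^*$. If $m_i\ge q$, consider the $q!$ ways in which the first $q$ points can occupy these sets. They show that the curve is usable with probability at least
$$q!\Big(\frac{A}{4rN}\Big)^q4^{-2rC_0N}\ge e^{-CN},$$
where we used $N^q/q!\le e^N$.

On a usable curve, pick one point at random from each set. Conditionally on which sets the labelled points occupy, the chosen points have the joint law of the corresponding $U_{I,a}$. The usable curves thus provide independent copies of $\Delta(B)$.

Write $k=k_n$, and suppose that $C_1N\le k$. Fix $2^k$ curves with $m_i\ge k$. The number $n_B$ of usable ones stochastically dominates a binomial variable with parameters $2^k$ and $e^{-CN}$, so $E(n_B+1)^{-1}\le e^{CN}2^{-k}$. Let $\hat\Delta(B)$ be the average of the copies, or zero if $n_B=0$. Then
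$$E|\hat\Delta(B)-E\Delta(B)|^2\le4^{C_0N}E\frac1{\max(n_B,1)}\le e^{CN}2^{-k}.\tag{9}$$

*The estimator.* Let $\hat\theta$ be the Euclidean projection of $\sum_{B\in\mathcal B}\hat\Delta(B)$ onto the probability simplex, and put $\hat P_n=\sum_j\hat\theta_j\delta_{x_j}$. The net has diameter at most $2$, so $W(\hat P_n,\sum_j\theta_j\delta_{x_j})\le\sqrt M\,|\hat\theta-\theta|$. By (7)–(9),
$$E\,W(\hat P_n,P)\le CN^{-s}+e^{C_2N}2^{-k/2}.$$
Take $N=\lfloor c_1k\rfloor$, where $c_1C_1\le1$ and $c_1C_2\le(\log2)/4$. The right side is then at most $Ck^{-s}$. If this choice gives $N=0$, then $k$ is bounded and the estimator $\delta_0$ suffices.

**Part (ii).** Fix a smooth $\varphi$ supported in $(0,1)$ with $\|\varphi\|=1$, and put $\varphi_j(t)=\varphi(Nt-j+1)$. For a small constant $c_2$, all functions $c_2N^{-s}\sum_{j\le N}\pm\varphi_j$ lie in $\mathcal S$. This is immediate for integer $s$. Otherwise, the increments of the $(r-1)$st derivative are bounded by $Cc_2N^{-(s-r+1)}\min(1,N|t-u|)$, which bounds the seminorm uniformly in $N$.

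Let $k=k_n+1$ and $N=2k+1$. Split the signs into $\xi\in\{\pm1\}^{k+1}$ and $\zeta\in\{\pm1\}^k$. For a map $\sigma:\{\pm1\}^{k+1}\to\{\pm1\}$, define $P_\sigma$ by taking $\xi$ uniform, and then $\zeta$ uniform subject to $\prod_j\zeta_j=\sigma(\xi)$. Choose $\sigma$ uniformly at random.

A curve with $m_i<k$ leaves some $\zeta_j$ unobserved, so the law of its data does not depend on $\sigma$. There are fewer than $2^k$ other curves, and we reveal them completely. They disclose $\sigma$ at fewer than half of its arguments, and its other values remain independent and uniform.

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given this information. On average, $\sigma$ and $\sigma'$ differ at a fraction at least $1/4$ of their arguments. When they differ at a fraction $\alpha$, the law $P_\sigma$ puts mass $\alpha$ at distance at least $2c_2N^{-s}$ from the support of $P_{\sigma'}$. Therefore
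$$2E\,W(\hat P_n,P_\sigma)\ge E\,W(P_\sigma,P_{\sigma'})\ge c_2N^{-s}/2 .$$
Since $N\le5k_n$, the claim follows.

**Part (iii).** Take $N=2m$. By a change of variables, the functions $cN^{-(s-1/p)}\varphi_j$, $j\le N$, lie in $\mathcal S$ for a small constant $c$. Their supports are disjoint, so Example 2 applies. □

### S.3. Proof of Theorem 3

Use the partitions $\mathcal D_l$ from Section S.2. For an interval $I$ with endpoints $a<b$, let $\Lambda_I$ be the symmetric tent of height one on $I$, and put
$$\xi_I(x)=|I|^{-1/2}\big(2x(\tfrac{a+b}2)-x(a)-x(b)\big).$$
Every $x\in C$ has the uniformly convergent Schauder expansion
$$x=x^N+\sum_{l\ge0}\sum_{I\in\mathcal D_l}\tfrac12|I|^{1/2}\xi_I(x)\Lambda_I,\tag{10}$$
where $x^N$ is the linear interpolant at the points $j/N$. Under $P^*$, the $\xi_I$ are independent standard normal variables, independent of $x^N$.

**Upper bound.** Let $Q\equiv_mP^*$ and $Y\sim Q$. As $m\ge2$, each increment of $Y$ has its Brownian distribution. Bounding $\|Y\|$ by the sum over dyadic levels of the largest increment gives
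$$(E\|Y\|^4)^{1/4}\le\sum_{l\ge0}(3\cdot2^{-l})^{1/4}<\infty.\tag{11}$$
This settles the case $m<26$. Otherwise put $N=\lfloor m/26\rfloor$ and $q=8N$, so that $N+1+3q\le m$.

Let $S=S(x)=\{I:|\xi_I(x)|>2\sqrt{l(I)+1}\}$. Under both laws,
$$E|S|\le\sum_{l\ge0}N2^l\cdot2e^{-2(l+1)}\le N,$$
so $S$ is almost surely finite. For $|B|\le q$, the event $B\subset S$ depends on at most $m$ values of the curve. Independence under $P^*$ therefore gives, under both laws,
$$E\binom{|S|}{j}\le\frac{N^j}{j!}\qquad\text{for }j\le q.\tag{12}$$

Let $x_B$ be obtained from (10) by keeping $x^N$ and the terms with $I\in B\cap S$. Then
$$\|x-x_S\|\le\sum_{l\ge0}\sqrt{\frac{l+1}{N2^l}}\le CN^{-1/2}.\tag{13}$$
For a Borel set $F\subset C$, apply Lemma 2 with $\Psi(B)=\mathbf 1[x_B\in F]$. When $|B|<q$, the term $\Delta(B)$ depends on at most $m$ values, so it has the same expectation under both laws. By (12), these terms are absolutely summable in expectation. Lemma 2 and (12) now yield
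$$|Q(x_S\in F)-P^*(x_S\in F)|\le2\cdot\frac{(2N)^q}{q!}\le2(e/4)^{8N}\le2e^{-3N}.$$

We can thus couple $X\sim P^*$ and $Y\sim Q$ so that $X_{S(X)}=Y_{S(Y)}$ outside an event of probability at most $2e^{-3N}$. Use (13) off this event, and use (11) with the Cauchy–Schwarz inequality on it. This gives $W(Q,P^*)\le CN^{-1/2}\le Cm^{-1/2}$.

**Lower bound.** Put $N=100m$. By Carathéodory's theorem, as in Koller and Megiddo (1994), some distribution $\lambda$ on $\{\pm1\}^N$ has the same moments of order at most $m$ as the uniform distribution, and has a support $\Sigma$ with
$$|\Sigma|\le\sum_{j\le m}\binom Nj\le(eN/m)^m\le e^{0.06N}.$$
Under $\lambda$, any $m$ signs are independent and uniform.

In the expansion (10) of a Brownian path, replace the signs of the $\xi_I$, $I\in\mathcal D_0$, by an independent vector with law $\lambda$. Call the resulting law $Q$. At any given time, at most one of the tents $\Lambda_I$, $I\in\mathcal D_0$, is non-zero. Hence $Q\equiv_mP^*$.

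Let $X\sim P^*$. By Hoeffding's inequality, the sign vector of $(\xi_I(X))_{I\in\mathcal D_0}$ differs from every element of $\Sigma$ in more than $N/4$ places, except with probability at most $e^{0.06N-N/8}<1/20$. The expected number of $I\in\mathcal D_0$ with $|\xi_I(X)|\le1/16$ is at most $N/20$. This number is therefore below $N/4$ with probability at least $4/5$.

In any coupling with $Y\sim Q$, it follows that with probability at least $3/4$ some $I\in\mathcal D_0$ satisfies $|\xi_I(X)-\xi_I(Y)|>1/16$. Since $|\xi_I(X-Y)|\le4\sqrt N\,\|X-Y\|$, we conclude that
$$W(Q,P^*)\ge\frac34\cdot\frac1{64\sqrt N}=\frac{3}{2560\sqrt m}.\qquad\square$$
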